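# On a short proof of Prékopa's theorem on logarithmic concave measures

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** This note gives a short proof of the main theorem of Prékopa's papers [8], [9]. We show that the underlying integral inequality holds with a crude constant, and that any constant for which it holds may be replaced by its square root. The argument takes place directly in $R^n$. Its tools are Tonelli's theorem, monotone convergence, and the behaviour of Lebesgue measure under translations, reflections and dilations.

We call a function $f\colon R^n\to[0,\infty)$ logarithmic concave if

$$f(\lambda x+(1-\lambda)y)\ge f(x)^{\lambda}f(y)^{1-\lambda}\qquad(x,y\in R^n,\ 0<\lambda<1).\tag{1.1}$$

Measurability is understood in the sense of Lebesgue. Convex sets are measurable, and hence so are logarithmic concave functions, whose upper level sets are convex. Integrals may be infinite, and $0\cdot\infty=0$. An integral with no indicated domain extends over the whole space. Sums of sets are Minkowski sums.

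The result to be proved is Theorem 2 of [9].

**Theorem 1.** *Let $f$ be a logarithmic concave function on $R^n$ and put $P(E)=\int_E f$. Then for all convex sets $A,B\subset R^n$ and all $0<\lambda<1$,*

$$P(\lambda A+(1-\lambda)B)\ge P(A)^{\lambda}P(B)^{1-\lambda}.\tag{1.2}$$

The function and the sets may be unbounded, and the measures may be infinite.

As observed in [9], this statement contains the original form of the theorem (Theorem 1 of [9]). There $f=\psi(Q)$ is a probability density, $Q\colon R^n\to[a,\infty)$ is convex, and $\psi$ is nonnegative, nonincreasing and differentiable on $[a,\infty)$, with $-\psi'$ logarithmic concave. Integrability of $f$ forces $\psi(z)\to0$ as $z\to\infty$, so $\psi(z)=\int_z^\infty(-\psi')$. Apply Theorem 1 to half-lines and to the function $-\psi'$, extended by zero. This shows that $\psi$ is logarithmic concave. Since $\psi$ is nonincreasing and $Q$ is convex, $\psi(Q)$ satisfies (1.1), and Theorem 1 applies to it.

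Sections 2 and 3 contain the proof of Theorem 1. Section 4 draws the usual consequences for marginals and convolutions.

**2. An integral inequality.** In [9], Theorem 1 is derived from the one-dimensional inequalities of Prékopa [8] and Leindler [7] by induction on the dimension. The shortest later proofs known to us keep this plan and simplify the one-dimensional step. Brascamp and Lieb [5] normalize the suprema of the functions, apply the Brunn–Minkowski inequality on the line to their level sets, integrate over the levels, and use the inequality of the arithmetic and geometric means. Another standard proof constructs and differentiates monotone transport maps. Both are presented in [6].

The proof below has no one-dimensional step and no induction on the dimension. It needs no normalization or truncation of the functions, and no case of the Brunn–Minkowski inequality. The statement itself is the Prékopa–Leindler inequality with equal weights.

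**Theorem 2.** *Let $f,g,h\colon R^n\to[0,\infty)$ be measurable functions such that*

$$f(x)g(y)\le h\Big(\frac{x+y}{2}\Big)^2\qquad(x,y\in R^n).\tag{2.1}$$

*Then $\int f\int g\le\big(\int h\big)^2$.*

**Proof.** Fix $n$. Call a positive number $C$ *admissible* if

$$\int f\int g\le C\Big(\int h\Big)^2\tag{2.2}$$

for every triple $f,g,h$ satisfying the hypotheses of the theorem.

a) *The number $4^n$ is admissible.* For any points $x,y,u,v$, condition (2.1) gives

$$\min\{f(x)g(y),\,f(u)g(v)\}\le\sqrt{f(x)g(v)\cdot f(u)g(y)}\le h\Big(\frac{x+v}{2}\Big)h\Big(\frac{u+y}{2}\Big).$$

Integrating in $x$ and $y$, we get

$$\iint\min\{f(x)g(y),\,f(u)g(v)\}\,dx\,dy\le4^n\Big(\int h\Big)^2 .$$

Let $(u,v)$ run through a sequence along which $f(u)g(v)$ is nondecreasing and tends to its supremum, finite or not. By monotone convergence the left side tends to $\int f\int g$.

b) *If $C$ is admissible, then so is $\sqrt C$.* Let $f,g,h$ satisfy (2.1), fix $z\in R^n$, and put

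$$F(x)=f(x)g(z-x),\qquad G(x)=g(x)f(z-x),\qquad H(x)=h(x)h(z-x).$$

This triple again satisfies (2.1), because

$$F(x)G(y)=f(x)g(y)\cdot f(z-y)g(z-x)\le h\Big(\frac{x+y}{2}\Big)^2h\Big(z-\frac{x+y}{2}\Big)^2=H\Big(\frac{x+y}{2}\Big)^2 .$$

Moreover $G(x)=F(z-x)$, so $\int G=\int F$. Thus (2.2) for $F,G,H$ reads $(\int F)^2\le C(\int H)^2$, that is,

$$\int f(x)g(z-x)\,dx\le\sqrt C\int h(x)h(z-x)\,dx .\tag{2.3}$$

Integration in $z$ gives $\int f\int g\le\sqrt C\,(\int h)^2$.

By a) and b), the number $4^{n/2^k}$ is admissible for $k=0,1,2,\dots$. Letting $k\to\infty$ completes the proof. ∎

**Remark 1.** The argument is easy to picture for convex bodies $A$, $B$ and $M=\frac12(A+B)$. Write $|\cdot|$ for volume. The set $M$ contains translates of $\frac12A$ and $\frac12B$, which gives $|A||B|\le4^n|M|^2$. The sets $A\cap(z-B)$ and $B\cap(z-A)$ are congruent, and all midpoints between them lie in $M\cap(z-M)$. If the inequality holds with constant $C$, therefore,

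$$|A\cap(z-B)|\le\sqrt C\,|M\cap(z-M)|.$$

Integrating in $z$ gives the inequality with constant $\sqrt C$.

**Remark 2.** The closest earlier argument is the symmetrization proof of the marginal theorem by Brascamp and Lieb, reproduced in [11] and in [10, Section 3.1.3]; see also [4]. They too write a product of two integrals as an integral of products of reflected translates. They then estimate the inner integral by a separate lemma on symmetric convex level sets, after a reduction to one variable of integration and to bounded, compactly supported functions. The device of applying an inequality, with its unknown best constant, to products of translates is also known. It is due to K. Ball in the setting of the Brascamp–Lieb inequalities (see [2]).

What we add is the observation that the inner integral can be estimated by the very inequality being proved. Since $\int F=\int G$, this costs only $\sqrt C$, and no geometric lemma is needed. We have not found this argument in the literature.

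**3. Proof of Theorem 1.** Theorem 2 gives (1.2) for $\lambda=\frac12$. The other values of $\lambda$ follow from the classical fact that a midpoint concave function which is bounded below is concave (cf. [3]). We include the argument in a form that allows infinite values.

We may assume that $P(A)>0$ and $P(B)>0$. Put $K_t=tA+(1-t)B$ for $0\le t\le1$. These sets are convex, and the convexity of $A$ and $B$ gives $\frac12(K_s+K_t)=K_{(s+t)/2}$. Hence the products of $f$ with the indicator functions of $K_s$, $K_t$ and $K_{(s+t)/2}$ satisfy (2.1). By Theorem 2,

$$P(K_s)P(K_t)\le P(K_{(s+t)/2})^2\qquad(0\le s,t\le1).\tag{3.1}$$

Choose $\varepsilon>0$ so small that $A'=A\cap\{f\ge\varepsilon\}$ and $B'=B\cap\{f\ge\varepsilon\}$ both have volume at least $\varepsilon$. By (1.1), $f\ge\varepsilon$ on the subset $tA'+(1-t)B'$ of $K_t$. This subset contains translates of $tA'$ and of $(1-t)B'$, and one of $t$, $1-t$ is at least $\frac12$. Therefore

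$$P(K_t)\ge2^{-n}\varepsilon^2\qquad(0\le t\le1).\tag{3.2}$$

Take finite numbers $a,b$ with $0<a\le P(A)$ and $0<b\le P(B)$, and set

$$\varphi(t)=\frac{P(K_t)}{a^tb^{1-t}},\qquad m=\inf_{0\le t\le1}\varphi(t).$$

Then $\varphi(0)\ge1$ and $\varphi(1)\ge1$, while $m>0$ by (3.2). Every $t\in[0,1]$ is the midpoint of an endpoint $e\in\{0,1\}$ and a point $s\in[0,1]$. Thus (3.1) yields

$$\varphi(t)^2\ge\varphi(e)\varphi(s)\ge m .$$

It follows that $m^2\ge m$, and so $m\ge1$. In particular $P(K_\lambda)\ge a^\lambda b^{1-\lambda}$. Letting $a\to P(A)$ and $b\to P(B)$, we obtain (1.2). ∎

**4. Consequences for logarithmic concave functions.** The standard passage from a function to the region under the graph of its logarithm (used, for example, in [1]) turns Theorem 1 into an integral inequality with arbitrary weights.

**Theorem 3.** *Let $f,g$ be logarithmic concave on $R^n$, let $h\colon R^n\to[0,\infty)$ be measurable, and let $0<\lambda<1$. If $h(\lambda x+(1-\lambda)y)\ge f(x)^\lambda g(y)^{1-\lambda}$ for all $x,y\in R^n$, then*

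$$\int h\ge\Big(\int f\Big)^{\lambda}\Big(\int g\Big)^{1-\lambda}.\tag{4.1}$$

**Proof.** Let $P$ be the measure on $R^{n+1}$ with the logarithmic concave density $(x,s)\mapsto e^s$. Put $E_f=\{(x,s):e^s\le f(x)\}$, and define $E_g$ and $E_h$ likewise. Integrating first in $s$, we find that these sets have $P$-measures $\int f$, $\int g$ and $\int h$. The sets $E_f$ and $E_g$ are convex, and $\lambda E_f+(1-\lambda)E_g\subset E_h$. Theorem 1 now gives (4.1). ∎

Inequality (4.1) is known to hold for arbitrary nonnegative measurable $f$ and $g$ ([7], [9], [5]). For such functions we have proved only the case $\lambda=\frac12$, which is all that Theorem 1 requires.

Finally we recover Theorems 6–8 of [9]. In the next statement the resulting functions are allowed to take the value $+\infty$.

**Theorem 4.** *If $F$ is logarithmic concave on $R^{n+k}$ and $A\subset R^k$ is convex, then $x\mapsto\int_AF(x,y)\,dy$ satisfies (1.1) on $R^n$. In particular, marginals and convolutions of logarithmic concave functions satisfy (1.1).*

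**Proof.** Given $x_1,x_2\in R^n$ and $0<\lambda<1$, apply Theorem 3 to the functions $F(x_1,\cdot)$, $F(x_2,\cdot)$ and $F(\lambda x_1+(1-\lambda)x_2,\cdot)$, each multiplied by the indicator function of $A$. For marginals take $A=R^k$. For the convolution of $f$ and $g$ take $F(x,y)=f(x-y)g(y)$ and $A=R^n$. ∎

**Bibliography**

[1] S. Artstein-Avidan, D. I. Florentin and A. Segal, Functional Brunn–Minkowski inequalities induced by polarity, arXiv:1707.08732.

[2] J. Bennett, A. Carbery, M. Christ and T. Tao, The Brascamp–Lieb inequalities: finiteness, structure and extremals, *Geom. Funct. Anal.*, **17** (2008), 1343–1415.

[3] F. Bernstein and G. Doetsch, Zur Theorie der konvexen Funktionen, *Math. Ann.*, **76** (1915), 514–526.

[4] H. J. Brascamp and E. H. Lieb, Some inequalities for Gaussian measures and the long-range order of the one-dimensional plasma, in *Functional Integration and its Applications* (Oxford, 1975), 1–14.

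[5] H. J. Brascamp and E. H. Lieb, On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, *J. Funct. Anal.*, **22** (1976), 366–389.

[6] R. J. Gardner, The Brunn–Minkowski inequality, *Bull. Amer. Math. Soc.*, **39** (2002), 355–405.

[7] L. Leindler, On a certain converse of Hölder's inequality. II, *Acta Sci. Math.*, **33** (1972), 217–223.

[8] A. Prékopa, Logarithmic concave measures with application to stochastic programming, *Acta Sci. Math.*, **32** (1971), 301–316.

[9] A. Prékopa, On logarithmic concave measures and functions, *Acta Sci. Math.*, **34** (1973), 335–343.

[10] A. Saumard and J. A. Wellner, Log-concavity and strong log-concavity: a review, *Statistics Surveys*, **8** (2014), 45–114.

[11] B. Simon, *Convexity: An Analytic Viewpoint* (Cambridge, 2011).
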